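# Sharp Neighborhood Sizes for the Convergence of the Iterates of a Predictor-Corrector Algorithm Using the Alizadeh-Haeberly-Overton Search Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kojima-Shida-Shindoh predictor-corrector algorithm on monotone semidefinite linear complementarity problems that have a strictly complementary solution but may be degenerate. We use the longest predictor step and an explicit corrector step damped according to $\|dX\,dY\|_F$. The iterates converge on every such problem, from every starting point inside the neighborhood, if and only if the neighborhood parameter is at most $1/2$ for the Frobenius neighborhood, or at most $\gamma_*=0.3594\ldots$ for the wide neighborhood. Above these values they can oscillate forever while the complementarity gap tends to zero quadratically. The counterexamples above $1/2$ have order two and start from the identity. Those just above $\gamma_*$ are large and use a specially chosen starting point.

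**Key words** Semidefinite Linear Complementarity Problem, Predictor-Corrector Algorithm, AHO Direction, Degeneracy, Analytic Center, Convergence of Iterates

## 1. Introduction.

A local convergence theorem for an interior-point algorithm may concern the complementarity gap or the iterates themselves. When the solution is not unique, the two questions differ, because a corrector step can travel a fixed distance along the solution set however small the gap is. This paper deals with the second question.

Gonzaga and Tapia [4] proved that the iterates of the Mizuno-Todd-Ye algorithm [12] for linear programs converge to the analytic center of the solution set. Bonnans and Gonzaga [2] and Bonnans and Potra [3] developed this theory for monotone linear complementarity problems and infeasible starting points. We borrow their idea of regarding a late corrector step as a centering step on the solution set.

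For semidefinite problems, Kojima, Shida and Shindoh [7] proposed a predictor-corrector algorithm based on the AHO (Alizadeh-Haeberly-Overton) direction [1], aiming at quadratic convergence of the gap under strict complementarity. Lu and Monteiro [9] found an error in that proof and established the result for a slightly modified algorithm. Section 6 of [7] adds three properties: the iterates converge, the corrector eventually takes unit steps, and the approach is tangential to the central surface. These are proved under a nondegeneracy condition that makes the solution unique.

The quadratic convergence theorem of Ji, Potra and Sheng [6] also assumes nondegeneracy, while Luo, Sturm and Zhang [11] shrink the neighborhood to zero. Continuous AHO paths with a fixed weight are known to converge [10, 13], but the weight changes at every step of the algorithm. We know of no published result that decides whether its iterates converge on degenerate problems in a fixed neighborhood.

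We write $\mathcal S$ for the space of real symmetric matrices of order $n$, $\|\cdot\|$ for the Frobenius norm, and
$$A\bullet B=\operatorname{Tr}A^TB,\qquad A\circ B=(AB+BA)/2 .$$
Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$. We assume that its direction space $\mathcal F_0$ is monotone, that is, $U\bullet V\ge0$ for all $(U,V)\in\mathcal F_0$. The monotone SDLCP (semidefinite linear complementarity problem) [8] asks for a pair
$$(X,Y)\in\mathcal F,\qquad X\succeq O,\quad Y\succeq O,\quad X\bullet Y=0 .$$

We determine, for an explicit step length rule and for both neighborhoods of [7], exactly when nondegeneracy can be dropped. Under strict complementarity, the three properties hold up to a threshold on the neighborhood parameter $\gamma$. Beyond it even convergence can fail. The two thresholds have different causes.

- In the Frobenius neighborhood the threshold is $1/2$. Above it the center of the solution set can repel the iterates, in a direction that does not commute with the center.
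- In the wide neighborhood, with arbitrary admissible starting points, the threshold is $\gamma_*=0.3594\ldots$. Above it one long corrector step can raise the barrier function, and many damped steps can then carry the iterate around the center to where it began.

Section 2 states the algorithm and the theorems. Section 3 contains the lemmas, and Section 4 proves convergence. Sections 5 and 6 construct the counterexamples.

## 2. The Algorithm and the Main Theorems.

For $\gamma\in(0,1)$, let $\mathcal W(\gamma)$ be one of the compact convex sets
$$\begin{aligned}
&\{W\in\mathcal S:\ \|W-I\|\le\gamma\}&&\text{(the Frobenius case)},\\
&\{W\in\mathcal S:\ W\succeq(1-\gamma)I,\ \operatorname{Tr}W/n\le1+\zeta\gamma\}&&\text{(the wide case)},
\end{aligned}$$
where $\zeta\ge1/\sqrt n$. Put $\mathcal N(\tau)=\{(X,Y):X,Y\succeq O,\ X\circ Y\in\tau\mathcal W(\gamma)\}$. We abbreviate $(X,Y)$ to $P$.

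If $X\circ Y\succ O$, neither matrix is singular. Hence a positive definite pair stays positive definite along any path on which $X\circ Y\succ O$.

**Algorithm 2.1.**

*Step 0.* Choose $\mu^0>0$ and $X^0,Y^0\succ O$ with $X^0\circ Y^0/\mu^0$ in the interior of $\mathcal W(\gamma)$. Let $\theta^0=1$ and $k=0$.

*Step 1 (Predictor).* Solve
$$X^k\circ dY+dX\circ Y^k=-X^k\circ Y^k,\qquad P^k+dP\in\mathcal F .$$
Let $\check\alpha^k$ be the largest number in $[0,1]$ such that $P^k+\alpha\,dP\in\mathcal N((1-\alpha)\theta^k\mu^0)$ for all $\alpha\in[0,\check\alpha^k]$. Choose $\alpha_p^k\in[0,\check\alpha^k]$. Put $P_c^k=P^k+\alpha_p^kdP$ and $\theta^{k+1}=(1-\alpha_p^k)\theta^k$. If $\theta^{k+1}=0$, stop with the solution $P_c^k$.

*Step 2 (Corrector).* Solve
$$X_c^k\circ dY+dX\circ Y_c^k=\theta^{k+1}\mu^0I-X_c^k\circ Y_c^k,\qquad dP\in\mathcal F_0 .$$
Let
$$\delta^k=\frac{\|dX\,dY\|}{\theta^{k+1}\mu^0},\qquad \hat\alpha^k=\min\Big\{1,\frac{\gamma}{2\delta^k}\Big\}.$$
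Choose $\alpha_c^k\in[0,\hat\alpha^k]$ and put $P^{k+1}=P_c^k+\alpha_c^kdP$. Increase $k$ and return to Step 1.

A run is *standard* if $\alpha_p^k=\check\alpha^k$ and $\alpha_c^k=\hat\alpha^k$ for all $k$.

Both linear systems are uniquely solvable by Lemma 3.1(iii) below. Write $W=X\circ Y/(\theta\mu^0)$. A corrector step of length $\alpha$ changes $W$ to $(1-\alpha)W+\alpha I+\alpha^2dX\circ dY/(\theta\mu^0)$. Therefore
$$W^{k+1}\in\mathcal W\big((1-\alpha_c^k/2)\gamma\big).\tag{1}$$
Also $P^k\in\mathcal F(\theta^k)$ and $P_c^k\in\mathcal F(\theta^{k+1})$, where $\mathcal F(\theta)=\mathcal F+\theta(P^0-\bar P)$ for any $\bar P\in\mathcal F$.

The Frobenius case is the variant in Section 7 of [7]; we read the matrices in the formula for $\delta$ there as the directions. Algorithm 2.2 of [7] uses the wide neighborhood, starts from a multiple of $(I,I)$, and replaces $\delta^k$ by the larger number
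$$\tilde\delta^k=\|dX\|\,\|dY\|/(\theta^{k+1}\mu^0).$$
With its explicit corrector step, it is therefore a special case of Algorithm 2.1. In that case $\zeta\ge1/n$ suffices for (1), which is our only use of the bound on $\zeta$. We omit its infeasibility tests, which never fire under Hypothesis 2.1 of [7].

**Condition 2.2.** *(Strict Complementarity) Some solution $P^*=(X^*,Y^*)$ has $X^*+Y^*\succ O$.*

Choose an orthonormal basis adapted to the ranges of $X^*$ and $Y^*$. Denote the corresponding diagonal blocks of a matrix by the subscripts $B$ and $N$, and its upper right block by $J$. The *large*, *small* and *cross* parts of a pair are
$$\operatorname{lg}P=\operatorname{diag}(X_B,Y_N),\qquad \operatorname{sm}P=\operatorname{diag}(Y_B,X_N),\qquad \operatorname{cr}P=(X_J,Y_J).$$
Put $Z^*=\operatorname{lg}P^*$, $S^0=\operatorname{sm}P^0/\mu^0$, and
$$\mathcal T=\{\operatorname{lg}Q:\ Q\in\mathcal F_0,\ \operatorname{sm}Q=O,\ \operatorname{cr}Q=O\},\qquad f(Z)=S^0\bullet Z-\log\det Z .$$
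The function $f$ has a unique minimizer $Z^\dagger$ on the positive definite part of $Z^*+\mathcal T$. It is characterized by $(Z^\dagger)^{-1}\in S^0+\mathcal T^\perp$. The solution $P^\dagger$ with large part $Z^\dagger$ is the shifted analytic center, or simply the *center*.

For $u>-1$ define
$$\omega(u)=u-\log(1+u),\qquad h(u)=\frac{\omega(u)}{u^2}=\int_0^1\frac{s\,ds}{1+su}.$$
On $0<q<1$, the function $1-h(-q)$ decreases from $1/2$ to $-\infty$, while
$$\psi(q)=q-\frac{1-q}{q}\,\omega(-q)=\sum_{j\ge1}\frac{q^j}{j(j+1)}$$
increases from $0$. Hence the equations
$$\gamma_*=1-h(-q_*)=2\psi(q_*)\tag{2}$$
have a unique solution. Numerically, $q_*=0.3188\ldots$ and $\gamma_*=0.3594\ldots$.

**Theorem 2.3.** *(Convergence Theorem) Assume Condition 2.2. Let $\gamma\le1/2$ in the Frobenius case, or $\gamma\le\gamma_*$ in the wide case. Consider an infinite run with $\theta^k\to0$.*

*(i) The sequences $P^k$ and $P_c^k$ converge to a common strictly complementary solution.*

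*(ii) If $\alpha_c^k=\hat\alpha^k$ for all $k$, then the limit is $P^\dagger$, $\hat\alpha^k=1$ for all large $k$, and $W^k\to I$.*

The assumption $\theta^k\to0$ holds for every infinite standard run by Lemma 3.3. It holds for infinite runs of Algorithm 2.2 of [7] by Theorem 2.3(v) of that paper.

**Theorem 2.4.** *(Nonconvergence Theorem) In each case below there are a monotone SDLCP satisfying Condition 2.2 and a starting point whose standard run is infinite, has $\theta^k\to0$ quadratically, and has no limit.*

*(i) The Frobenius case with $1/2<\gamma<1$. Here $n=2$, $P^0=(I,I)$ and $\mu^0=1$.*

*(ii) The wide case with $1/2<\gamma<1$. Here the problem is a linear program in two variables, $P^0=(I,I)$ and $\mu^0=1$. The assertion also holds with $\tilde\delta^k$ in place of $\delta^k$, that is, for Algorithm 2.2 of [7].*

*(iii) The wide case with $\gamma_*<\gamma<1$. Here the iterates are diagonal, $n$ depends on $\gamma$, and the starting point need not be central.*

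## 3. Lemmas.

In Sections 3 and 4 we assume Condition 2.2 and scale the pairs so that $\mu^0=1$. Lemmas 3.1–3.3 are largely reformulations of estimates in [7, 9], which build on Potra and Sheng [14]. We include short proofs. The main new inequalities are Lemmas 3.4 and 3.5.

**Lemma 3.1.** *Let $Z,S\succ O$ and $Z\circ S\succeq\kappa I$ with $\kappa>0$. For $D\in\mathcal S$, define $H\in\mathcal S$ by $Z\circ H=D$. Put $U=Z^{-1/2}DZ^{-1/2}$ and $\hat S=Z^{1/2}SZ^{1/2}$.*

*(i) $\hat S\succeq\kappa I$ and $\|\hat S-I\|\le\|Z\circ S-I\|$.*

*(ii) $Z^{-1/2}HZ^{1/2}=U+\Omega$, where $\Omega$ is skew-symmetric and $\|\Omega\|^2+\|H\|^2=\|U\|^2$. Moreover $\operatorname{Tr}HDS\ge\kappa\|U\|^2$.*

*(iii) If $Z\circ E+D\circ S=C$ and $D\bullet E\ge0$, then $\|D\|\le\|Z\|\|C\|/\kappa$ and $\|E\|\le\|S\|\|C\|/\kappa$.*

*Proof:* If a real matrix $A$ has symmetric part $A_1$ and skew part $A_2$, then $\operatorname{Tr}A^2=\|A_1\|^2-\|A_2\|^2$. Its real eigenvalues are at least $\lambda_{\min}(A_1)$. Applying these facts to $ZS-I$, which is similar to $\hat S-I$, gives (i). Applying the first to $Z^{-1/2}HZ^{1/2}$ gives the identity in (ii). Since $S\succeq\kappa Z^{-1}$,
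$$2\operatorname{Tr}HDS=HZH\bullet S+H^2\bullet(Z\circ S)\ge\kappa\big(HZH\bullet Z^{-1}+\|H\|^2\big)=2\kappa\|U\|^2 .$$
In (iii) we get $H\bullet C=D\bullet E+\operatorname{Tr}HDS\ge\kappa\|H\|^2$, which bounds $H$ and hence $D$. The bound on $E$ is symmetric. ∎

**Lemma 3.2.** *The following hold uniformly for $\theta\in(0,1]$ and $P\in\mathcal F(\theta)\cap\mathcal N(\theta)$.*

*(i) The matrices $Z=\operatorname{lg}P$, $Z^{-1}$ and $S=\operatorname{sm}P/\theta$ are bounded, and $S\in S^0+\mathcal T^\perp$. Both $\operatorname{cr}P$ and $\operatorname{dist}(Z,Z^*+\mathcal T)$ are $O(\theta)$.*

*(ii) Let $Q=(U,V)\in\mathcal F_0$ and $X\circ V+U\circ Y=C$. Then $Q=O(\|C\|/\theta)$, $\operatorname{sm}Q\in\mathcal T^\perp$, and*
$$\|\operatorname{sm}Q\|+\|\operatorname{cr}Q\|+\operatorname{dist}(\operatorname{lg}Q,\mathcal T)=O(\|C\|).$$

*Proof:* Let $\tilde P=(1-\theta)P^*+\theta P^0$. Since $P-\tilde P\in\mathcal F_0$,
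$$\tilde X\bullet Y+X\bullet\tilde Y\le X\bullet Y+\tilde X\bullet\tilde Y=O(\theta).$$
Hence $P=O(1)$ and $\operatorname{sm}P=O(\theta)$. By Lemma 3.1(i),
$$Y_B\succeq(1-\gamma)\theta(X^{-1})_B\succeq(1-\gamma)\theta X_B^{-1}.$$
So $X_B^{-1}$ is bounded, and likewise $Y_N^{-1}$.

Now take any $Q=(U,V)\in\mathcal F_0$. Monotonicity says
$$\operatorname{lg}Q\bullet\operatorname{sm}Q+2U_J\bullet V_J\ge0 .\tag{3}$$
We may add any element of $\mathcal T$ to $\operatorname{lg}Q$ here, so $\operatorname{sm}Q\in\mathcal T^\perp$. Put $s=\|\operatorname{sm}Q\|$ and $R=X_BV_J+U_JY_N$. By linearity and the definition of $\mathcal T$, we have $\operatorname{dist}(\operatorname{lg}Q,\mathcal T)=O(s+\|\operatorname{cr}Q\|)$. Substituting $V_J=X_B^{-1}(R-U_JY_N)$ in (3) gives
$$\|U_J\|^2=O\big(s(s+\|U_J\|+\|R\|)+\|R\|\|U_J\|\big).$$
Consequently
$$\|\operatorname{cr}Q\|+\operatorname{dist}(\operatorname{lg}Q,\mathcal T)=O(s+\|R\|).\tag{4}$$

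The $J$ block of $X\circ Y=O(\theta)$ shows that $X_BY_J+X_JY_N=O(\theta)$. So (4) with $Q=P-\tilde P$ completes (i).

In (ii), the first bound is Lemma 3.1(iii). Every term of the equation that contains $X_J$, $Y_J$, $X_N$ or $Y_B$ is therefore $O(\|C\|)$. The three blocks of the equation then show that $X_B\circ V_B$, $U_N\circ Y_N$ and $R$ are $O(\|C\|)$. Thus $s=O(\|C\|)$, and (4) applies. ∎

Let $D^k$ be the large part of the $k$th corrector direction.

**Lemma 3.3.** *For every $\gamma\in(0,1)$, the predictor direction is $O(\theta^k)$, the corrector direction is bounded, and $\delta^k=O(\|D^k\|+\theta^{k+1})$. In particular $\inf_k\hat\alpha^k>0$. In an infinite standard run, $\theta^k\to0$ and $\theta^{k+1}=O((\theta^k)^2)$.*

*Proof:* By Lemma 3.2(i), some $\check P\in\mathcal F$ with zero small and cross parts lies within $O(\theta^k)$ of $P^k$. For the predictor, $Q=dP+P^k-\check P$ satisfies Lemma 3.2(ii) with
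$$C=(X^k-\check X)\circ(Y^k-\check Y)=O((\theta^k)^2).$$
So $dP=O(\theta^k)$.

For the corrector, $C=O(\theta^{k+1})$. Hence $D^k=O(1)$, and up to $O(\theta^{k+1})$ we have $dX=\operatorname{diag}(D_B^k,O)$ and $dY=\operatorname{diag}(O,D_N^k)$. This bounds $\delta^k$.

In a standard run, (1) now keeps $W^k$ a fixed distance from the boundary of $\mathcal W(\gamma)$. A predictor step of length $\alpha$ changes $W^k$ by $\alpha^2dX\circ dY/((1-\alpha)\theta^k)$. The longest step therefore satisfies $\alpha^2\theta^k\ge c(1-\alpha)$ for a constant $c>0$, which gives the last two assertions. ∎

A *limit configuration* is a quadruple with $Z,S\succ O$ such that
$$Z\in Z^*+\mathcal T,\quad S\in S^0+\mathcal T^\perp,\quad D\in\mathcal T,\quad E\in\mathcal T^\perp,$$
$$Z\circ E+D\circ S=I-Z\circ S,\qquad Z\circ S\succeq(1-\gamma)I .$$
In the Frobenius case we also require $\|Z\circ S-I\|\le\gamma$.

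Use the notation of Lemma 3.1. Let $u_i$ be the eigenvalues of $U$, let $r=\|U\|$, and let $g=D\bullet(Z^{-1}-S)$. Since $Z\circ(Z^{-1}-S-E)=D\circ S$ and $D\bullet E=0$,
$$g=\operatorname{Tr}HDS\ge(1-\gamma)r^2 .\tag{5}$$
Since $D\bullet S=D\bullet S^0$, whenever $Z+\alpha D\succ O$ we have
$$f(Z+\alpha D)-f(Z)=\sum_i\omega(\alpha u_i)-\alpha g .\tag{6}$$
If $Z=Z^\dagger$, then $g=0$ and so $D=O$. Conversely, $D=O$ gives $Z^{-1}=S+E$ and so $Z=Z^\dagger$.

**Lemma 3.4.** *In the Frobenius case with $\gamma\le1/2$, every limit configuration with $D\ne O$ satisfies $Z+\alpha D\succ O$ and $f(Z+\alpha D)<f(Z)$ for all $\alpha\in(0,1]$.*

*Proof:* By convexity we may take $\alpha=1$. Let $\mathbb E$ denote the average with weights $u_i^2/r^2$. Put
$$m=\mathbb Eu,\qquad v=\mathbb E(u-m)^2,\qquad \rho=g/r^2 .$$
By (6), we must show that $\min u_i>-1$ and $\mathbb Eh(u)<\rho$.

Let $\Delta=I-\hat S$. Then $\|\Delta\|\le1/2$ and $\Delta\bullet U=g$. Together with (5), this gives $\rho\ge1/2$ and $r\le1$. Moreover
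$$g=\operatorname{Tr}(U+\Omega)U\hat S=r^2-\Delta\bullet(U^2+C),\qquad C=(\Omega U-U\Omega)/2 .$$
Let $[c-\ell,c+\ell]$ be the smallest interval containing the $u_i$. In an eigenbasis of $U$, the matrix $C$ has zero diagonal, and $\|C\|\le\ell\|\Omega\|\le\ell r$. Thus $U^2+C-mU$ is orthogonal to $U$ and has norm at most $r^2\sigma$, where $\sigma^2=(v+\ell^2)/r^2$. The component of $\Delta$ orthogonal to $U$ has norm at most $\sqrt{1/4-\rho^2r^2}$. Hence
$$1-\rho(1+m)\le\sigma\sqrt{1/4-\rho^2r^2}.\tag{7}$$

If $\ell>0$, then $2c^2+2\ell^2\le r^2$ and $v\le\ell^2-(m-c)^2$. Since $2c^2+(m-c)^2\ge2m^2/3$, we obtain
$$v\le r^2/2,\qquad \sigma^2\le1-\frac{2m^2}{3r^2}.$$
Both bounds are trivial if $\ell=0$. Applying $\sigma y\le\sigma^2/4+y^2$ in (7) yields
$$\rho(1+m)\ge\frac12+\frac{m^2}{6r^2}+\frac{r^2}{4}.\tag{8}$$

Next we bound the negative eigenvalues. By (7), $\sigma\le1$ and the Cauchy-Schwarz inequality, $1\le\frac12\sqrt{(1+m)^2/r^2+1}$. As $1+m>0$ by (8), this gives $1+m\ge\sqrt3\,r$. If $-q<0$ is an eigenvalue of $U$, then
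$$q^2(1+q)\le\frac{q^2(r+q)}r\le\frac1r\sum_iu_i^2(r-u_i)=r(r-m)\le r-(\sqrt3-1)r^2<0.342 .$$
So all $u_i>-q_0$, where $q_0=0.485$. We will use the numerical bound
$$c_0=\int_0^1\frac{s^3\,ds}{1-q_0s}\le\frac14+\frac{q_0}5+\frac{q_0^2}6+\frac{q_0^3}7+\frac{q_0^4}{8(1-q_0)}<0.416<\frac5{12}.$$

Suppose first that $m\le0$. From $h(u)=\frac12-\frac u3+u^2\int_0^1\frac{s^3ds}{1+su}$ and (8),
$$\mathbb Eh(u)\le\frac12-\frac m3+c_0\Big(m^2+\frac{r^2}2\Big)<\frac{1-m+m^2}2+\frac{r^2}4\le\frac{1/2+r^2/4}{1+m}\le\rho .$$

Suppose now that $m>0$. Expanding $1/(1+su)$ about $u=m$ with exact remainder gives
$$(1+m)\,\mathbb Eh(u)\le(1+m)h(m)+v\int_0^1\frac{1+m}{(1+sm)^2}\cdot\frac{s^3}{1-q_0s}\,ds .$$
The first factor of the integrand decreases in $s$ and has integral one. The second increases. By Chebyshev's integral inequality, the integral is at most $c_0$. Also
$$(1+m)h(m)=\frac12+m\int_0^1\frac{s(1-s)}{1+sm}\,ds\le\frac12+\frac m6\le\frac12+\frac{m^2}{6r^2}+\frac{r^2}{24}.$$
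Since $c_0v<5r^2/24$, (8) gives $\mathbb Eh(u)<\rho$. ∎

**Lemma 3.5.** *Let $\gamma\le\gamma_*$, and consider a limit configuration with $D\ne O$. If $0<\alpha\le1$ and $\alpha\|DE\|\le\gamma/2$, then $Z+\alpha D\succ O$ and $f(Z+\alpha D)<f(Z)$.*

*Proof:* Let $u_1=-p$ be the least eigenvalue of $U$. Put $q=\alpha p$ and $\delta=\|DE\|$. If $q<q_*$, then by (2) and (5),
$$\sum_i\omega(\alpha u_i)<\alpha^2r^2h(-q_*)\le\alpha g,$$
and we are done by (6).

Assume $q\ge q_*$. For $s\in[0,1]$,
$$(Z+sD)\circ(S+sE)\succeq\big((1-s)(1-\gamma)+s-s^2\delta\big)I .$$
If $\delta\ge1$, this gives $Z+sD\succ O$ for $s<1/\delta$. Then $p\le\delta$ and $q\le\gamma/2<q_*$, which is false. So $\delta<1$, and both $Z'=Z+D$ and $S'=S+E$ are positive definite.

Let $R=Z'^{1/2}S'Z'^{1/2}-I$. Then $\|R\|\le\delta$ by Lemma 3.1(i), and $\operatorname{Tr}R=D\bullet E=0$. The matrix $V=Z'^{-1/2}DZ'^{-1/2}$ has the eigenvalues $v_i=u_i/(1+u_i)$, and
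$$g=D\bullet(Z^{-1}-S')=\sum_iu_iv_i-V\bullet R .$$
With $\varphi_i=\alpha u_iv_i-\omega(\alpha u_i)$, equation (6) becomes
$$f(Z+\alpha D)-f(Z)=\alpha V\bullet R-\sum_i\varphi_i .\tag{9}$$
Put $t_i=\alpha(1+u_i)$. The integral formula for $h$ gives
$$\varphi_i=v_i^2\int_0^1\frac{t_i(1-s\alpha)}{1-s\alpha+st_i}\,ds ,$$
and this integral increases with $t_i$. Therefore $\sum_i\varphi_i\ge\|V\|^2\varphi_1/v_1^2$. Since $p\ge q\ge q_*$,
$$\frac{\varphi_1}{|v_1|}=q-\frac{1-p}p\,\omega(-q)\ge\psi(q)\ge\frac\gamma2 .$$
We conclude that
$$\sum_i\varphi_i\ge\frac\gamma2\,\frac{\|V\|^2}{|v_1|}\ge\frac\gamma2\|V\|\ge\alpha V\bullet R .$$
If $V$ has rank at least two, the second inequality is strict. If $V$ has rank one, the third is strict, because the traceless matrix $R$ is not a positive multiple of $V$. So (9) is negative. ∎

## 4. Proof of Theorem 2.3.

By Lemma 3.3, $\|P_c^k-P^k\|=O(\theta^k-\theta^{k+1})$, which is summable. If $\sum_k\alpha_c^k<\infty$, the corrector displacements are summable too. The iterates then converge, and Lemma 3.2(i) shows that the limit is a strictly complementary solution.

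Assume $\sum_k\alpha_c^k=\infty$. Let $Z^k=\operatorname{lg}P_c^k$. Let $S^k_c$ and $E^k$ be the small parts of $P_c^k$ and of the corrector direction, divided by $\theta^{k+1}$.

By Lemmas 3.2 and 3.3, the sequence $(Z^k,S_c^k,D^k,E^k,\hat\alpha^k)$ is bounded. Take the diagonal blocks of the corrector equation and of $dX\,dY$, and divide by $\theta^{k+1}$. We see that every accumulation point consists of a limit configuration and a number $\alpha\in(0,1]$ with $\alpha\|DE\|\le\gamma/2$.

Put
$$\phi_k=f(Z^k)-f(Z^\dagger),\qquad \Delta_k=f(Z^k+\hat\alpha^kD^k)-f(Z^k).$$
The function $f$ is convex, and it is Lipschitz on a compact convex set containing the large parts of all iterates. So, for some constant $C$,
$$\phi_{k+1}\le\phi_k+\frac{\alpha_c^k}{\hat\alpha^k}\Delta_k+C(\theta^{k+1}-\theta^{k+2}).\tag{10}$$

Fix $\eta>0$. By compactness and Lemma 3.4 or 3.5, there is $c>0$ such that, for all large $k$,
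$$C\theta^k\le\eta,\qquad\Delta_k\le\eta,\qquad\text{and}\qquad \Delta_k\le-c\ \text{ if }\phi_k\ge\eta .$$
Since $\phi_k$ is bounded and $\sum_k\alpha_c^k=\infty$, (10) forces $\phi_k<\eta$ infinitely often. Summing (10) from the latest such index gives $\phi_k\le3\eta$ for all large $k$. Thus every accumulation point of $Z^k$ minimizes $f$ on $Z^*+\mathcal T$, and both sequences converge to $P^\dagger$. This proves (i).

In (ii) we have $\sum_k\alpha_c^k=\infty$ by Lemma 3.3, so the limit is $P^\dagger$. Every limit configuration at $Z^\dagger$ has $D=O$. Hence $D^k\to0$, and $\delta^k\to0$ by Lemma 3.3. Eventually $\hat\alpha^k=1$ and $\|W^{k+1}-I\|\le\delta^k$. ∎

## 5. Nonconvergence from the Identity.

### 5.1. The iteration at $\theta=0$.

Let $\mathcal T\subset\mathcal S$ be a subspace, let $X^*\succ O$ and $G\in\mathcal S$, and let $K:\mathcal T^\perp\to\mathcal S$ be linear with $Y\bullet KY\ge0$. All our examples have the form
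$$\mathcal F=\{(X,Y):\ Y\in\mathcal T^\perp,\ X\in X^*+KY+\mathcal T\}.$$
This is a monotone SDLCP, and $(X^*,O)$ satisfies Condition 2.2.

A *state* is a triple $(\theta,X,S)$ with
$$S\in I+\mathcal T^\perp,\qquad X\in X^*+\theta\big(K(S-I)-G\big)+\mathcal T .$$
For $\theta>0$ this means $(X,\theta S)\in\mathcal F+\theta(-G,I)$. A run started at such a pair with $\mu^0=\theta$ consists of such pairs. From now on, the first coordinate of a state stands for $\theta^k\mu^0$.

Write the predictor direction as $(\theta D,\,-\theta S+\theta^2E)$ and the corrector direction as $(D,\theta E)$. The two systems become
$$X\circ E+D\circ S=O,\qquad E\in\mathcal T^\perp,\qquad D\in G-K(S-I)+\theta KE+\mathcal T,\tag{11}$$
$$X\circ E+D\circ S=I-X\circ S,\qquad E\in\mathcal T^\perp,\qquad D\in\theta KE+\mathcal T .\tag{12}$$
In (12), $\delta=\|DE\|$ and $\tilde\delta=\|D\|\|E\|$. By Lemma 3.1(iii), both systems are nonsingular when $X,S,X\circ S\succ O$ and $\theta\ge0$, including $\theta=0$.

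The predictor moves $W=X\circ S$ along the ray $W-\xi Q$, where $Q=D\circ(S-\theta E)$ and $\xi=\alpha^2\theta/(1-\alpha)$. Call a state *regular* if $\theta\ge0$, $X,S\succ O$, $W$ is interior to $\mathcal W(\gamma)$, and $Q\ne O$. At a regular state, the value $\xi>0$ at which the ray leaves the convex body $\mathcal W(\gamma)$ depends continuously on the state and the data. The longest step is
$$\alpha=\frac2{1+\sqrt{1+4\theta/\xi}},\qquad \theta^+=\frac{\alpha^2\theta^2}\xi,\qquad X_c=X+\alpha\theta D,\qquad S_c=S+\frac\xi\alpha E .\tag{13}$$
So one standard iteration is a map $\Psi$ that is defined and continuous at all regular states, including those with $\theta=0$. At such states the predictor changes only $S$.

### 5.2. A family of order two.

Let $\gamma>1/2$. For $a>1$, $1<b<5/4$, $M\ge0$ and small $\varepsilon$, define $\mathcal F$ by
$$X_{11}=a,\qquad X_{22}+2\varepsilon X_{12}=b+MY_{22},\qquad Y_{12}=\varepsilon Y_{22}.$$
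This has the form above with
$$X^*=\operatorname{diag}(a,b),\qquad \mathcal T=\mathbb RA,\qquad A=\begin{pmatrix}0&1\\1&-2\varepsilon\end{pmatrix},\qquad KY=\operatorname{diag}(0,MY_{22}).$$
We take $G=X^*-I$, so that $(1,I,I)$ is a state, and we start there.

Write $x_i=X_{ii}$, $s_i=S_{ii}$ and $t=X_{12}$. A state is determined by $(\theta,t,s_1,s_2)$, because
$$x_1=a-\theta(a-1),\qquad x_2=b-\theta(b-1)+M\theta(s_2-1)-2\varepsilon t,\qquad S_{12}=\varepsilon(s_2-1).$$
At the center, $t+\varepsilon a=\varepsilon\det X$. So its entry $t^\dagger$ is analytic in the parameters, and $t^\dagger=\varepsilon a(b-1)+O(\varepsilon^2)$. Put $e=t-t^\dagger$.

By Cramer's rule, the entry $D_{12}$ in (11) or (12) is a quotient of polynomials in $(\theta,e,s_1,s_2)$ whose coefficients are analytic in the parameters. In both systems it vanishes when $e=\varepsilon=0$, since everything is then diagonal. In (12) it also vanishes when $e=\theta=0$, since then $(D,E)=(O,X^{-1}-S)$. So the part of the numerator that is free of $e$ is divisible by $\varepsilon$ in (11), and by $\varepsilon\theta$ in (12). Combining the two steps, we obtain
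$$e^+=\Lambda e+\varepsilon\theta\,\Gamma ,\tag{14}$$
where $\Lambda$ and $\Gamma$ are continuous in the regular state and the parameters. In the Frobenius case $\xi$ is a simple root of a quadratic equation, so $\Psi$, $\Lambda$ and $\Gamma$ are analytic wherever $\delta<\gamma/2$.

We record the iteration at $\theta=\varepsilon=0$, writing $w_i=x_is_i$. The predictor fixes $t$ and multiplies $w_i$ by $1-\xi u_i$, where
$$u_1=1-1/a,\qquad u_2=\big(b-1+M(1-s_2)\big)/b .\tag{15}$$
At the resulting point let $\bar w=(s_1+s_2)/(1/a+1/b)$, a weighted mean of $w_1$ and $w_2$. The corrector has $E_{ii}=1/x_i-s_i$ and $D_{12}=-t/\bar w$, and its other entries vanish. Thus
$$\Lambda=1-\frac{\hat\alpha}{\bar w},\qquad w_i^+=w_i+\hat\alpha(1-w_i),\qquad \delta=\frac{|t|}{\bar w}\sqrt{E_{11}^2+E_{22}^2},\qquad\tilde\delta=\sqrt2\,\delta .\tag{16}$$

The center repels when $\bar w<1/2$. It remains to exclude that the run nevertheless reaches it, either directly or after an excursion. The next two lemmas do this.

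Call the run with $\varepsilon=0$ the *base run*. It is diagonal. We claim that $0<s_2\le1\le x_2\le b$ throughout. Under these bounds the predictor has $D_{ii}>0>E_{ii}$, so the state is regular, $x_2$ increases and $s_2$ decreases. A full corrector step gives
$$s_2^+=\frac{1+M\theta s_2^2}{x_2+M\theta s_2}\le1,\qquad x_2^+s_2^+=1+M\theta E_{22}^2\ge1,\qquad x_1^+s_1^+=1 .$$
So the bounds persist, and $\delta=|D_{22}E_{22}|\le b-1<\gamma/2$. If $M=0$, then also $\tilde\delta=0$. All corrector steps are therefore full. By Lemma 3.3, the base run converges to the state $z_\infty$ with coordinates $(0,0,1/a,1/b)$.

By (14) and continuity, the limit $\tilde e^k=\lim_{\varepsilon\to0}e^k/\varepsilon$ exists for each $k$. Along the base run,
$$\tilde e^{k+1}=\Lambda_k\tilde e^k+\theta^k\Gamma_k .$$
Call $(a,b,M)$ *good* if $\tilde e^k/\theta^k$ is unbounded.

**Lemma 5.1.** *In both cases, $(1+\beta,1+\beta,0)$ is good for all small $\beta>0$. In the Frobenius case the good triples are dense.*

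*Proof:* For the stated triple, the base run consists of scalar matrices $X=xI$ and $S=sI$. After each corrector, $xs=1$. After each predictor, $xs=w_0$, where $w_0=1-\gamma$ in the wide case and $w_0=1-\gamma/\sqrt2$ in the Frobenius case.

Let $\tilde t=\lim t/\varepsilon$. Divide the off-diagonal equations of (11) and (12) by $\varepsilon$ and let $\varepsilon\to0$. With $x^+$ and $s_c$ the values after the predictor, we get
$$\tilde t_c=\tilde t+(x^+-x)(x+\tilde t/x),\qquad s_c\tilde t^+=x^+-1-\tilde t_c(1/x^+-s_c).$$
Put $d=\tilde t-x(x-1)$ and $\lambda=1-1/w_0$. These equations say that $d^+=\lambda\big(d\,x^+/x-(x^+-x)^2\big)$. Using subscripts for the iteration number and $d_0=0$, we find
$$\frac{d_k}{x_k\lambda^k}=-\sum_{j<k}\frac{(x_{j+1}-x_j)^2}{\lambda^jx_{j+1}} .$$
Here $Q=O(\beta)$, so (13) gives $\theta^{j+1}\le C\beta\theta^j$ with $C$ independent of $\beta$. Since $x_{j+1}-x_j=\beta(\theta^j-\theta^{j+1})$, the infinite sum equals $\beta^2(1+O(\beta))$ and is nonzero. Finally $\tilde e^k=d_k+O(\theta^k)$, and $\theta^k$ decays faster than any geometric sequence. So the triple is good.

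Now fix any triple in the Frobenius case. Near $z_\infty$, the base iteration is analytic in the state and the parameters. It has $\theta^+=O(\theta^2)$, and it sends every state with $\theta=0$ to $z_\infty$. By (15) and (16), $\Lambda(z_\infty)\ne0$. These properties persist on a complex neighborhood. Hence, for a large fixed $l$, the series
$$\Phi=\lim_{k\to\infty}\frac{\tilde e^k}{\Lambda_l\cdots\Lambda_{k-1}}=\tilde e^l+\sum_{j\ge l}\frac{\theta^j\Gamma_j}{\Lambda_l\cdots\Lambda_j}$$
converges uniformly for complex parameters near the given triple. So $\Phi$ is analytic there.

If $\Phi\ne0$, the triple is good. If $\Phi=0$, then
$$\tilde e^k=-\sum_{j\ge k}\frac{\theta^j\Gamma_j}{\Lambda_k\cdots\Lambda_j}=O(\theta^k).$$
Thus the triples that are not good form locally the zero set of an analytic function. The parameter domain is connected and contains a good triple, so this set has empty interior. ∎

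In the wide case we use only $a=b$ and $M=0$. In an eigenbasis of $A$, the problem is then the linear program with zero objective and constraints $z_1+cz_2=a(1+c)$, $z\ge0$, for some $c>0$. By uniqueness of the directions, all iterates lie in the span of $I$ and $A$. Hence $s_1=s_2+2\varepsilon S_{12}$, and in this case we drop $s_1$ from the coordinates.

**Lemma 5.2.** *In the wide case let $a=b$ and $M=0$, and use either $\delta$ or $\tilde\delta$. In the Frobenius case let $6/5<b<5/4$, and let $a$ and $M$ be sufficiently large. At $\theta=\varepsilon=0$ there is a compact neighborhood $\mathcal K$ of $z_\infty$, consisting of regular states, such that*

*(i) $\Psi$ maps $\mathcal K$ into its interior;*

*(ii) $\Lambda<0$ on $\mathcal K$, and $\Lambda<-1$ on $\mathcal K\cap\{t=0\}$.*

*Proof:* Fix a small $\eta>0$ depending only on $\gamma$. For a multiple $v$ of $t$ specified below, we impose
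$$|v|\le\gamma/2+\eta,\qquad W\in\mathcal W(\gamma-\eta).\tag{17}$$
These states are regular, because $D_{11}=a-1\ne0$ in (11). We will check that after the predictor
$$1-\gamma\le\bar w\le1-\gamma/2,\qquad \delta=|v|(1-\bar w)/\bar w+o(1).\tag{18}$$
Here $o(1)$ is zero in the wide case, and tends to zero uniformly as $a,M\to\infty$ in the Frobenius case.

Given (18), we have
$$\frac{\hat\alpha}{\bar w}\ge\min\Big\{\frac1{1-\gamma/2},\ \frac1{\gamma+2\eta+o(1)}\Big\}>1 .$$
So $\Lambda<0$, and
$$|v^+|=|v|\,\frac{\hat\alpha-\bar w}{\bar w}\le\hat\alpha\delta+o(1)\le\frac\gamma2+o(1).$$
Also $\hat\alpha>1-\gamma$. Together with (1), this shows that the image satisfies (17) strictly.

*The wide case.* Take $v=\sqrt2\,t/a$, or $v=2t/a$ if $\tilde\delta$ is used. Let $\mathcal K$ be defined by (17). The eigenvalues of $W$ are $\bar w(1\pm t/a)$. The predictor scales $W$ down until $\bar w=(1-\gamma)/(1-|t|/a)$. Since $|t|/a<\gamma/2$, (18) follows from (16). At $t=0$ we get $\Lambda=-\gamma/(1-\gamma)<-1$.

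*The Frobenius case.* Take $v=t/b$. Let $\mathcal K$ be defined by (17) together with
$$|w_1-1|\le\eta,\qquad w_2\le1+\eta .$$
By (15), $u_2\to\infty$ as $M\to\infty$. Since $\xi u_2<1$, the predictor changes $w_1$ by $o(1)$. It decreases $w_2$ until
$$(1-w_1)^2+(1-w_2)^2+v^2w_2^2/2+o(1)=\gamma^2 .$$
Thus $(1-w_2)^2\ge7\gamma^2/8-O(\eta)-o(1)$, and $w_2<1$. Moreover $\bar w=w_2+o(1)$, $E_{11}=o(1)$, and both $w_i\ge1-\gamma$. This gives (18).

After the corrector, $w_2^+\le1$ and $|w_1^+-1|\le\gamma(\eta+o(1))<\eta$. At $t=0$ we have $\hat\alpha=1$ and $\bar w=1-\gamma+O(\eta)+o(1)<1/2$, so $\Lambda<-1$. ∎

*Proof of (i) and (ii) of Theorem 2.4:* By Lemma 5.1, choose a good triple to which Lemma 5.2 applies. By compactness and (13), there are $c,C,\bar\theta>0$ with the following properties for all small $|\varepsilon|$.

- The set $[0,\bar\theta]\times\mathcal K$ consists of regular states and is mapped into itself.
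- On this set, $\Lambda\le-c$, $|\Gamma|\le C$ and $\theta^+\le C\theta^2\le c\theta/4$.
- On this set, $\Lambda\le-1-c$ whenever $|e|\le c$.

Choose $k$ such that the base run has $\theta^k<\bar\theta$, has its other coordinates in the interior of $\mathcal K$, and satisfies $|\tilde e^k|>2C\theta^k/c$. For small $\varepsilon\ne0$, the perturbed run is then in the invariant set at step $k$, with $|e^k|>2C|\varepsilon|\theta^k/c$.

By (14), the ratio $|e^j|/\theta^j$ at least doubles at each later step. Therefore
$$e^{j+1}/e^j=\Lambda_j+o(1).$$
The signs of $e^j$ eventually alternate, so its only possible limit is $0$. But $e^j\to0$ would give $|e^{j+1}|>|e^j|$ for all large $j$. Hence $X^j$ has no limit. By (13) the run is infinite, and $\theta^j\to0$ quadratically. ∎

## 6. Nonconvergence above $\gamma_*$.

We prove (iii) of Theorem 2.4. Fix $\gamma>\gamma_*$. We use Section 5.1 with $X^*=I$ and diagonal matrices, written as vectors with componentwise operations. Let $\mathbf 1$ be the vector of ones.

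The space $\mathcal T$ is the range of a matrix with rows $a_i\in\mathbb R^2$. At $\theta=0$ we have $x_i=1+a_i^Ty$ with $y\in\mathbb R^2$. Put $F(y)=\sum_i\omega(a_i^Ty)$. Call $s$ *admissible at $y$* if
$$\sum_i(s_i-1)a_i=0,\qquad x_is_i>1-\gamma\ \text{ for all } i .$$
For such $s$, the corrector system (12) reduces to
$$\Big(\sum_i\frac{s_i}{x_i}a_ia_i^T\Big)dy=-\nabla F(y),\qquad D_i=a_i^Tdy,\qquad E_i=\frac1{x_i}-s_i\Big(1+\frac{D_i}{x_i}\Big).\tag{19}$$
We first build a closed chain of corrector steps, choosing $s$ freely before each one. Then we construct a problem whose predictor makes exactly these choices.

**Lemma 6.1.** *There are rows $a_i$, points $y^0,\ldots,y^{m-1}$ that are not all equal and have $x^j>0$, and vectors $s_c^j$ admissible at $y^j$, with the following property. The corrector step of length $\hat\alpha^j$ from $(x^j,s_c^j)$ leads to $y^{j+1}$, where $y^m=y^0$. Moreover $\delta^j>\gamma/2$ for $j<m-1$, and $\delta^{m-1}<\gamma/2$.*

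*Proof:* Let $q=q_*$. Choose $w\in(1-\gamma,1-\gamma_*)$ so close to $1-\gamma_*$ that
$$\delta_0=q(1-w+wq)<\gamma/2 .$$
This is possible because, by (2), $\delta_0=\gamma_*/2$ at $w=1-\gamma_*$. Put $F_0(y)=\omega(y_1)+\omega(y_2)$, $y'=(wq,0)$ and $y''=(-\delta_0,0)$. Since $1-\delta_0=(1+wq)(1-q)$,
$$F_0(y'')-F_0(y')=\omega(-q)-wq^2>0 .$$

The value of $F_0$ and the polar angle are smooth coordinates away from the origin. Interpolate both linearly from $y''$ to $y'$, and inscribe a fine polygon in the resulting arc. This gives a polygonal path on which $\nabla F_0(y)^Tv<0$, where $v$ is the unit direction of any edge containing $y$. On the path $F_0\le\omega(-\delta_0)$, so $y_1,y_2\ge-\delta_0$.

For $y$ on an edge put $g=-\nabla F_0(y)$, and let $v_\perp$ be a unit normal to the edge. The matrix
$$B=gg^T/(g^Tv)+v_\perp v_\perp^T\tag{20}$$
is positive definite and satisfies $Bv=g$. These matrices form a compact set. Choose finitely many unit vectors $b_1=(1,0)^T,b_2,\ldots,b_L$ so that this set lies in the interior of the cone $\mathcal C$ generated by the matrices $b_lb_l^T$.

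Take the rows $(1,0)$ and $(0,1)$. For each $l$, add $N$ *auxiliary* rows $\varepsilon b_l$ and $N$ auxiliary rows $-\varepsilon b_l$, where $\varepsilon=N^{-2/3}$. As $N\to\infty$, we have $N\varepsilon\to\infty$ and $N\varepsilon^2\to0$. In particular $F\to F_0$ in $C^1$ near the path.

*The long step.* At $y'$ put $s_1=w/x_1$. Put $s_i=1\pm(1-s_1)/(2N\varepsilon)$ on the rows $\pm\varepsilon b_1$, and $s_i=1$ elsewhere. This is admissible for large $N$. In (19), the matrix tends to $\operatorname{diag}(w/x_1^2,1)$. Hence $dy\to(-qx_1,0)$ and $\delta\to\delta_0$. So the step is full, and it ends at a point $y^0$ that tends to $y''$.

Move the first vertex of the path to $y^0$, and use $F$ instead of $F_0$ in (20). For large $N$, the matrices $B$ stay in a fixed compact subset of the interior of $\mathcal C$.

*The return.* At every point of the path, $s=\mathbf 1$ is admissible. Its matrix $A_0$ in (19) is bounded uniformly in $N$. Choose $\tau_0$, independent of $N$ and $y$, such that $\tau_0B-A_0\in\mathcal C$ and $\|A_0v\|/\tau_0\le\|g\|/2$.

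Raising $s_i$ by a common amount on all rows $\pm\varepsilon b_l$ preserves admissibility and adds a positive multiple of $b_lb_l^T$ to the matrix. Hence, for $\tau\ge\tau_0$, there is an admissible $s=\mathbf 1+t$ whose matrix is $\tau B$. We may take $t\ge0$ supported on the auxiliary rows and affine in $\tau$. Then $dy=v/\tau$.

For this choice,
$$\sum_i\frac{t_iD_i}{x_i}a_i=g-\frac{A_0v}\tau$$
is bounded away from zero. By the Cauchy-Schwarz inequality, $\|tD\|\ge c(N\varepsilon^2)^{-1/2}$ for a constant $c>0$. On the auxiliary rows, $D_i=O(\varepsilon)$ and $E_i=-t_i(1+O(\varepsilon))+O(\varepsilon)$. So $\delta\to\infty$ as $N\to\infty$, uniformly in $y$ and $\tau$. Fix $N$ so large that always $\delta>\gamma/2$.

The step moves the distance $\hat\alpha/\tau$ along the edge. This distance is continuous in $\tau$ and tends to zero as $\tau\to\infty$. At $\tau=\tau_0$ it has a positive lower bound independent of $y$, because taking traces bounds $t$. So every sufficiently small distance can be attained exactly. Divide each edge into short pieces to travel from $y^0$ to $y^{m-1}=y'$. ∎

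Let $s^{j+1}$ be the vector produced by the $j$th corrector step, with $s^m=s^0$.

**Lemma 6.2.** *After adding zero rows, there are $K$ and $G$ for which the states $(0,x^j,s^j)$ form a periodic orbit of $\Psi$. The map $\Psi$ on diagonal states is analytic near this orbit.*

*Proof:* On a zero row we have $x_i=1$, and $D_i=0$ in (19). Such a row affects neither $y^j$ nor $\hat\alpha^j$. We may prescribe its values $s_{c,i}^j$ freely, and then
$$s_i^{j+1}=1+(1-\hat\alpha^j)(s_{c,i}^j-1).$$
Add one *stopping row* with $s_{c,i}^j=1-\gamma$ for all $j$. Add enough rows with $s_{c,i}^j=1-\gamma/2$ that $\sum_i(x_i^js_{c,i}^j-1)<0$ for all $j$.

We want the predictor at $(0,x^j,s^j)$ to have
$$E^j=s_c^j-s^j\in\mathcal T^\perp,\qquad D^j=-x^jE^j/s^j .$$
By (11), it suffices that $D^j=G-K(s^j-\mathbf 1)$. To find a monotone $K$, consider the matrix
$$\Theta_{jl}=(s^j-s^0)^T(D^0-D^l),\qquad1\le j,l\le m-1 .$$
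We will add further rows to make its symmetric part positive definite.

Consider a zero row with the values $s_{c,i}^j=1+p_j$ for $0\le j\le m-1$. Since $\hat\alpha^{m-1}=1$, it has $s_i^0=1$. Put $\sigma_j=(1-\hat\alpha^{j-1})p_{j-1}$ for $1\le j\le m-1$. The other corrector steps are damped, so $\sigma\in\mathbb R^{m-1}$ and $p_{m-1}$ are free parameters. The row adds to $\Theta_{jl}$ the amount
$$\sigma_j(p_l-\sigma_l-p_0)+O(\|p\|^3).$$
The quadratic part is the matrix $\sigma(R\sigma+p_{m-1}\mathbf e_{m-1})^T$. Here the $\mathbf e_j$ are the coordinate vectors, $R_{l,l+1}\ne0$, and $R_{lk}=0$ for $k>l+1$.

We claim that some finite sum of these quadratic parts has positive definite symmetric part. Otherwise, separation gives a nonzero $\Sigma\succeq O$ with
$$\sigma^T\Sigma(R\sigma+p_{m-1}\mathbf e_{m-1})\le0\qquad\text{for all }\sigma\text{ and }p_{m-1}.$$
Then $\Sigma\mathbf e_{m-1}=0$ and $\Sigma R+R^T\Sigma\preceq O$. Suppose that $\Sigma\mathbf e_k=0$ for all $k\ge j$, where $j\ge2$. The $j$th diagonal entry of $\Sigma R+R^T\Sigma$ vanishes, so its $j$th column $\Sigma R\mathbf e_j$ vanishes. This gives $\Sigma\mathbf e_{j-1}=0$. By induction $\Sigma=O$, a contradiction.

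Scale the vectors $p$ in such a sum so that the cubic terms are negligible and all $|p_j|<\gamma$. Add many copies of the rows for both $p$ and $-p$. This leaves $\sum_i(x_i^js_{c,i}^j-1)$ unchanged and makes $\Theta+\Theta^T\succ O$.

The vectors $s^j-s^0$ are now linearly independent. On their span define $K_1(s^j-s^0)=D^0-D^j$. This map is monotone. With $\Pi$ the orthogonal projection onto the span, put
$$K=K_1\Pi-(K_1\Pi)^T(I-\Pi),\qquad G=D^0+K(s^0-\mathbf 1),$$
and let $K$ vanish on off-diagonal matrices. Then $z^TKz=(\Pi z)^TK_1\Pi z\ge0$, and $D^j=G-K(s^j-\mathbf 1)$ as required. By uniqueness of the directions, diagonal states remain diagonal.

By (1), $x^js^j$ is interior to $\mathcal W(\gamma)$. The predictor moves it along $x^j(s^j+\xi E^j)$. At $\xi=1$ the stopping row reaches its bound with nonzero slope, and every other constraint is strict. So the longest step ends at $s_c^j$, and $\xi$ is analytic nearby. The corrector step is analytic because $\delta^j\ne\gamma/2$. ∎

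*Proof of (iii) of Theorem 2.4:* We use the stable manifold theorem for maps that need not be invertible [5, Theorem 5.1], in the following local form. Suppose that a $C^1$ map fixes $z_0$, and that no eigenvalue of its derivative at $z_0$ has modulus $\rho$, where $0<\rho<1$. Then there is a $C^1$ manifold through $z_0$, tangent to the sum of the generalized eigenspaces for the eigenvalues of modulus less than $\rho$. The orbits of its points near $z_0$ stay near $z_0$ and converge to it.

Apply this to $\Psi^m$ at $z_0=(0,x^0,s^0)$, extending the map analytically to small negative $\theta$. Since $\theta^+=O(\theta^2)$, the linear form $d\theta$ annihilates the range of the derivative. It therefore vanishes on every generalized eigenspace with a nonzero eigenvalue, and so it cannot vanish on the one for the eigenvalue zero. Hence the manifold contains states $(\theta,x,s)$ with $\theta>0$ arbitrarily near $z_0$.

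Start Algorithm 2.1 at $X^0=\operatorname{diag}x$, $Y^0=\theta\operatorname{diag}s$ and $\mu^0=\theta$. By (13), the standard run is infinite and $\theta^k\to0$ quadratically. Its matrices $X^k$ accumulate at each of $\operatorname{diag}x^0,\ldots,\operatorname{diag}x^{m-1}$, and these are not all equal. ∎

## 7. Concluding Remarks.

In every example of Theorem 2.4, the property $W^k\to I$ fails as well. Otherwise every accumulation point would satisfy $X^{-1}=S$ and would be the center. So quadratic convergence of the gap implies neither convergence of the iterates nor asymptotic centrality.

The two thresholds are exact for Algorithm 2.1 on monotone SDLCPs satisfying Condition 2.2. The following narrower questions remain open.

- In the wide case with the identity as starting point, we prove convergence for $\gamma\le\gamma_*$ and give counterexamples for $\gamma>1/2$. The same range $(\gamma_*,1/2]$ is undecided when $\tilde\delta^k$ is used. We do not claim that the periodic orbit of Section 6 is stable.
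- The Frobenius example has $M>0$, so it is not a primal-dual pair of linear semidefinite programs. For such pairs we prove only that $\gamma\le1/2$ is sufficient.
- The paper [7] also permits some corrector steps longer than the explicit one. Theorem 2.3 does not cover steps longer than $\hat\alpha^k$.
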